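# Stability of marginal screening and optimal leave-one-out model averaging for high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional model averaging commonly begins by ranking the predictors on their correlation with the response and cutting the list into groups. The optimality theory of Ando and Li [*Ann. Statist.* **45** (2017) 2654–2679] treats these groups as fixed. We analyze the whole procedure, screening included, for linear, logistic and similar working models. The design is assumed sub-Gaussian and well conditioned, and no predictor may be nearly determined by the response and the other predictors. We do not assume sparsity, a minimum signal strength or a correct model. Groups may have size up to a small multiple of $n/\log p$, and may be larger under a sufficient ridge penalty. We prove that screening followed by fitting is stable under the deletion of an observation. We then bound the excess out-of-sample Kullback–Leibler loss of leave-one-out weights when the screening is repeated after each deletion. For bounded data and a bounded number of equal groups, the excess is $O_p(\sqrt{n\log p})$. The weights are therefore asymptotically optimal when the oracle loss has larger order than $\sqrt{n\log p}$. For every smaller order we give an example in which they are not. If the screening is not repeated, the excess can be of order $n$.

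*Key words and phrases.* Algorithmic stability, asymptotic optimality, cross-validation, marginal screening, model averaging, model misspecification.

## 1. Introduction

When a response depends weakly on many predictors, no single small model predicts it well. Ando and Li (2014, 2017) proposed to sort the predictors by marginal association, to fit one model to each block of the sorted list, and to combine the fits. Their weights are chosen by leave-one-out cross-validation and need not sum to one. Extending Hansen (2007) and Hansen and Racine (2012), they showed that these weights asymptotically attain the smallest possible loss.

Their theorems concern nonrandom candidate models, whereas the algorithm builds the candidates from the responses. The sure screening property (Fan and Lv (2008)) does not close this gap. It requires signals that stand above the noise, and it says nothing about the noise variables that are retained with them.

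Later work has approached data-dependent candidates in other ways. Zhang et al. (2016) allow a fixed list of models to be screened, assuming that the screening costs asymptotically nothing. Cui and Yang (2026) construct candidates adaptively with sample splitting, and their oracle uses the fitting subsample. The oracle of van der Laan, Polley and Hubbard (2007) is likewise trained on part of the data. Wan, Fang and Jiang (2025) give nonasymptotic bounds for multifold cross-validation weights in high dimensions.

Practitioners have a standard remedy, which is to repeat the screening each time an observation is left out (Ambroise and McLachlan (2002)). This removes the bias of cross-validation. Whether the result is also *accurate* depends on the stability of the procedure (Rogers and Wagner (1978), Bousquet and Elisseeff (2002), Lei (2025)). High-dimensional guarantees are available for convex penalized estimators; see, for example, Rahnama Rad, Zhou and Maleki (2020). Variable selection is discontinuous, however, and has been the standard example of instability since Breiman (1996). Near-ties can spoil cross-validation even for the majority rule (Nachum, Urbanke and Weinberger (2026)). We know of no earlier theorem on the accuracy of leave-one-out cross-validation after marginal screening of correlated predictors when many statistics crowd the cutoffs.

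This paper supplies one, under conditions (C1)–(C5) below. There are three results, described here for bounded data and $M$ groups of equal size.

1. Deleting one observation and screening again changes the $m$th fit by a relative squared amount of order at most $m\sqrt{\log p/n}$ (Theorem 1). The cutoffs are nonrandom ranks, and the data are neither split nor perturbed.
2. If $M^4\sqrt{\log p/n}\to0$, the resulting leave-one-out weights come within $O_p(M^3\sqrt{n\log p})$ of the best loss attainable with the full-sample fits (Theorem 2). Negative and unbounded weights are allowed.
3. The order $\sqrt{n\log p}$ cannot be lowered, even for $M=1$. Without repeated screening, the excess loss can be of order $n$ (Theorem 3).

The main difficulty is that we cannot rely on the groups staying the same. Moreover, the fitted coefficients and the ranks come from the same data, so the predictors that change groups might be exactly those with large coefficients. We exclude this by resampling one column of the design along a monotone path. Along the path, the screening statistic moves steadily through the range of its group, while a proxy for the fitted coefficient varies slowly. Consequently, only a small share of a fit can lie near the ends of its group.

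This argument is a weighted form of the chain method of Erdős (1945) and Lubell (1966). The reduction of a general law to two-point laws is also classical; see Aizenman et al. (2009). The proxy comes from leaving one predictor out, as in El Karoui et al. (2013).

Section 2 proves the stability theorem, and Section 3 describes the averaging procedure. Section 4 treats optimality and its limits. Section 5 lists what remains open. The lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|I|$ for the length of an interval. The positive constants $c,C$ may change from line to line. They depend only on the function $b$ and the constant $K$ of Section 2. We write $u\asymp v$ for $cv\le u\le Cv$, and take $n$ sufficiently large throughout. We use the cutoff function $\chi(u)=\min\{1,(2-|u|)_+\}$.

## 2. Screened working models and their stability

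### 2.1. The working models

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, whose law may depend on $n$. The working model is a natural exponential family with cumulant function $b$. Put $\tilde{\mathbf x}=(1,\mathbf x^\top)^\top$ and
$$\ell(y,\eta)=b(\eta)-y\eta,\qquad R(\boldsymbol\theta)=E\,\ell(y,\tilde{\mathbf x}^\top\boldsymbol\theta),\quad\boldsymbol\theta\in\mathbb R^{p+1}.$$

Let $\hat\sigma_j$ and $\hat\sigma_y$ be the sample standard deviations of the $j$th predictor and the response. Let $\hat\rho_j$ be their sample correlation, taken as zero if undefined, and put $T_j=\sqrt n\,\hat\rho_j$. We rank the predictors by $|T_j|$ and break ties by index. This is the ranking by the $p$-value of the score test in the marginal model $\eta=\alpha_j+\beta_jx_j$. Denote the ordered values of $|T_j|$ by $t_{(1)}\ge\dots\ge t_{(p)}$, and set $t_{(0)}=\infty$.

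Fix group sizes $p_1,\dots,p_M$, and put $k_m=p_1+\dots+p_m$ and $k_0=0$. The group $S_m$ consists of the predictors ranked $k_{m-1}+1,\dots,k_m$. For $\lambda\ge0$, define
$$Q(\boldsymbol\beta)=\min_\alpha\frac1n\sum_{i=1}^n\ell(y_i,\alpha+\mathbf x_i^\top\boldsymbol\beta)+\frac\lambda2\|\boldsymbol\beta\|^2 .$$
Let $\hat{\boldsymbol\beta}(S)\in\mathbb R^p$ minimize $Q$ among vectors supported on $S$, and put $\hat{\boldsymbol\beta}_m=\hat{\boldsymbol\beta}(S_m)$. The case $\lambda=0$ is maximum likelihood. If $\hat{\boldsymbol\beta}_m$ is zero or not uniquely defined, we replace it by the coordinate vector of the smallest index in $S_m$. This event will have exponentially small probability.

A superscript $(-i)$ marks a quantity computed without observation $i$, with $\lambda$ and the factors $\sqrt n$ and $1/n$ unchanged. Thus
$$\hat{\boldsymbol\beta}_m^{(-i)}=\hat{\boldsymbol\beta}^{(-i)}\big(S_m^{(-i)}\big)$$
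involves both a new ranking and a new fit.

### 2.2. Assumptions

Let $K\ge1$ be fixed. Put $\nu_n=1$ if $|y|$ and all $|x_j|$ are at most $K$, and $\nu_n=\log p$ otherwise. Define
$$\epsilon_n=\nu_n\sqrt{\frac{\log p}{n}},\qquad \bar p=\max_mp_m,\qquad D_n=\frac{\bar p\log(ep/\bar p)}n .$$

**(C1)** The function $b$ is twice continuously differentiable on $\mathbb R$, with $0<b''\le K$. Either $b(\eta)=\eta^2/2$, or $b'$ is bounded.

**(C2)** $E\mathbf x=\mathbf 0$ and $Ee^{y^2/K}\le2$. For every unit vector $\mathbf v$, $E(\mathbf v^\top\mathbf x)^2\ge1/K$ and $Ee^{(\mathbf v^\top\mathbf x)^2/K}\le2$.

**(C3)** For every $j$, $E\{(y-Ey)^2\operatorname{Var}(x_j\mid\mathbf x_{-j},y)\}\ge1/K$, where $\mathbf x_{-j}$ denotes the other predictors.

**(C4)** $R(\boldsymbol\theta)\ge R(\mathbf 0)+1$ whenever $\|\boldsymbol\theta\|\ge K$.

**(C5)** $p\ge n$, $\epsilon_n\to0$, $p_1\ge K_0$ and $k_M\le p/2$. In addition, either (i) $\lambda\ge(1+D_n)/K$, or (ii) $D_n\le c_0$.

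The constants $K_0$ and $c_0$ depend only on $b$ and $K$. They are fixed in the proof of Lemma 2.

**Remark 1.** Condition (C4) is a uniform version of the existence of pseudo-true parameters studied by Ando and Li (2017). For least squares it follows from (C2), after enlarging $K$. For logistic working models, $R(\boldsymbol\theta)\ge E\{\min(\mu,1-\mu)|\tilde{\mathbf x}^\top\boldsymbol\theta|\}$ with $\mu=P(y=1\mid\mathbf x)$. So under (C2) it holds if $\mu$ stays away from 0 and 1, or if the true model is logistic with a coefficient vector of bounded norm.

Condition (C3) holds for binary $y$ if $c\le\mu\le1-c$ and $E\operatorname{Var}(x_j\mid\mathbf x_{-j})\ge c$. Indeed, $|y-Ey|\ge c$, and for any function $f$,
$$E\{x_j-f(\mathbf x_{-j},y)\}^2\ge cE\{x_j-f(\mathbf x_{-j},1)\}^2 .$$
Discrete predictors are therefore allowed. The condition also holds for Gaussian designs satisfying (C2), when the response follows a logistic or unit-variance normal model with a coefficient vector of bounded norm. In that case the conditional log-density of $x_j$ has bounded second derivative, and the Cramér–Rao inequality bounds its variance below.

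### 2.3. The stability theorem

**Theorem 1.** *Under* (C1)–(C5), *for every $m\le M$ and $i\le n$,*
$$E\min\left\{1,\frac{\|\hat{\boldsymbol\beta}_m^{(-i)}-\hat{\boldsymbol\beta}_m\|^2}{\|\hat{\boldsymbol\beta}_m\|^2}\right\}\le C\,\frac{k_m}{p_m}\,\epsilon_n .\tag{2.1}$$
*Moreover, with probability at least $1-C/n$,*
$$\|\hat{\boldsymbol\beta}_m^{(-i)}\|\asymp\|\hat{\boldsymbol\beta}_m\|\qquad\text{for all }i\text{ and }m.\tag{2.2}$$

The case $m=1$ is the familiar procedure of keeping the top $k$ predictors and fitting one model. The bound is then $C\epsilon_n$ for every $k$ allowed by (C5).

The proof uses three lemmas. They hold, with the same proofs, for samples of size $n-1$ and $n-2$. Theorem 1 therefore also applies to a sample of size $n-1$.

Let $\mathcal F_j$ be generated by the responses and all design columns except the $j$th. Call a random variable $\phi$ *admissible for $j$* if $\phi=1$ or
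$$\phi=\min\left\{1,\frac{1+u^2}{1+V+T_j^2}\right\},\qquad u=\frac1{\sqrt n}\sum_{i=1}^nx_{ij}r_i .\tag{2.3}$$
Here $V\ge0$ and $\mathbf r\in\mathbb R^n$ are $\mathcal F_j$-measurable, and $\|\mathbf r\|^2\le C_1n$ for a fixed constant $C_1$.

**Lemma 1.** *Under* (C2) *and* (C3), *there is $\rho_0>0$, depending only on $K$, with the following property. Let $h\ge n^{-1/2}$ and $1\le\tau\le c\sqrt n$. Let $J\subset I\subset[0,\infty)$ be $\mathcal F_j$-measurable intervals with $|J|\le h$ and $J\subset[0,2\rho_0\sqrt n]$. If $\phi$ is admissible for $j$, then*
$$E\big[\phi1\{|T_j|\in J\}\mid\mathcal F_j\big]\le\min\Big\{1,Ch\Big(\tau+\frac1{|I|}\Big)\Big\}E\big[\phi1\{|T_j|\in I\}\mid\mathcal F_j\big]+4e^{-\tau^2/2}+\psi_j,$$
*where $\psi_j\ge0$ and $E\psi_j\le Ce^{-cn}$.*

Put $a=1+\lambda$. Set $R_0=\infty$ in case (i) of (C5), and $R_0=K$ otherwise.

**Lemma 2.** *Under* (C1)–(C5), *the following statements hold with probability at least $1-Ce^{-cn}$.*

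(a) *For all $j$, $\hat\sigma_j\asymp\hat\sigma_y\asymp1$ and $n^{-1}\sum_i(x_{ij}^2+y_i^2)\le C$. Also, $c\le t_{(k_M)}\le t_{(k_1)}\le\rho_0\sqrt n$.*

(b) *The minimum over $\alpha$ in $Q$ is attained for every $\boldsymbol\beta$. For every set $S$ of at most $\bar p$ predictors, the eigenvalues of $n^{-1}\sum_i\mathbf x_{i,S}\mathbf x_{i,S}^\top$ are at most $Ca$. On vectors supported on $S$, the function $Q$ has a $Ca$-Lipschitz gradient, is $ca$-strongly convex on the ball of radius $R_0$, and has a unique minimizer, which lies in that ball.*

We call a sample satisfying (a) and (b) *regular*. From now on, put
$$\tau_n=\sqrt{8\log p},\qquad H_m=t_{(k_{m-1})}-t_{(k_m+1)} .$$
Since $\log p=o(n)$, the last two terms in Lemma 1 have expectation at most $Cp^{-4}$ when $\tau=\tau_n$.

**Lemma 3.** *Under* (C1)–(C5), *for $n^{-1/2}\le h\le1$ and $m\le M$,*
$$P\{t_{(k_m)}-t_{(k_m+1)}\le h\}\le Ch\tau_nk_m,\qquad E\min\{1,h/H_m\}\le Ch\tau_nk_m/p_m .$$

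**Proof of Theorem 1.** We first derive deterministic inequalities. We then reduce (2.1) to the share of the fit near the ends of a group, and finally bound that share.

*Step 1.* Consider a regular sample, a set $S$ of at most $\bar p$ predictors, a subset $A\subset S$ and $j\in S$. We claim that
$$na^2\|\hat{\boldsymbol\beta}(S)\|^2\asymp\sum_{l\in S}T_l^2,\tag{2.4}$$
$$\|\hat{\boldsymbol\beta}(S)-\hat{\boldsymbol\beta}(A)\|^2\le C\sum_{l\in S\setminus A}\hat\beta_l(S)^2,\tag{2.5}$$
$$a|\hat\beta_j(S)|\asymp\big|\partial_jQ\big(\hat{\boldsymbol\beta}(S\setminus j)\big)\big|.\tag{2.6}$$

Relation (2.4) follows from Lemma 2 and $-\partial_lQ(\mathbf 0)=\hat\sigma_l\hat\sigma_yT_l/\sqrt n$.

For (2.5), compare $\hat{\boldsymbol\beta}(A)$ with the vector obtained from $\hat{\boldsymbol\beta}(S)$ by setting its coordinates outside $A$ to zero. This gives
$$ca\|\hat{\boldsymbol\beta}(S)-\hat{\boldsymbol\beta}(A)\|^2\le Q(\hat{\boldsymbol\beta}(A))-Q(\hat{\boldsymbol\beta}(S))\le Ca\sum_{l\in S\setminus A}\hat\beta_l(S)^2 .$$

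For (2.6), take $A=S\setminus j$ and call the partial derivative $g$. A step along coordinate $j$ shows that the middle term above is at least $cg^2/a$. Hence $|g|\le Ca|\hat\beta_j(S)|$. Conversely, the other partial derivatives in $S$ vanish at $\hat{\boldsymbol\beta}(A)$. Strong convexity then gives $|\hat\beta_j(S)|\le\|\hat{\boldsymbol\beta}(S)-\hat{\boldsymbol\beta}(A)\|\le C|g|/a$.

Let $r_i(S)=y_i-b'(\hat\alpha+\mathbf x_i^\top\hat{\boldsymbol\beta}(S))$, where $\hat\alpha$ is the fitted intercept. On a regular sample, $\|\mathbf r(S)\|^2\le C_1n$. This is immediate when $b'$ is bounded, and for least squares it follows from $Q(\hat{\boldsymbol\beta}(S))\le Q(\mathbf 0)$. If the sample without observation $i$ is regular too, then
$$\|\hat{\boldsymbol\beta}^{(-i)}(S)-\hat{\boldsymbol\beta}(S)\|\le\frac C{na}\,|r_i(S)|\max_l\|\mathbf x_{l,S}\| .\tag{2.7}$$
To see this, delete observation $i$ and refit only the intercept. The other fitted means all move in one direction. Residuals sum to zero before and after, so these moves add up to $-r_i(S)$. The gradient of $Q^{(-i)}$ at $\hat{\boldsymbol\beta}(S)$, restricted to $S$, thus has norm at most $2|r_i(S)|\max_l\|\mathbf x_{l,S}\|/n$. Strong convexity yields (2.7).

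*Step 2.* Let $\mathcal A$ be the event that the full sample and all its leave-one-out subsamples are regular, and that every $x_{ij}^2$ and $y_i^2$ is at most $C\nu_n$. By Lemma 2 and (C2), $P(\mathcal A^c)\le C/n$.

On $\mathcal A$, a deletion changes each first and second sample moment by at most $C\nu_n/n$. Hence, for a constant $C_2\ge1$,
$$\max_{i,j}|T_j-T_j^{(-i)}|\le\delta/2,\qquad\delta=C_2\nu_n/\sqrt n .\tag{2.8}$$
The order statistics then move by at most $\delta/2$. The first $k_M$ of them are at least $c$, and $\delta\to0$. So (2.4) gives (2.2).

Fix $m$. Define the edge of the group and its share of the fit by
$$\partial S_m=\big\{j\in S_m:\ |T_j|\le t_{(k_m+1)}+\delta\ \text{ or }\ |T_j|\ge t_{(k_{m-1})}-\delta\big\},\qquad \omega=\frac{\sum_{j\in\partial S_m}\hat\beta_j(S_m)^2}{\|\hat{\boldsymbol\beta}_m\|^2}.$$
If a predictor leaves the top $k_m$ after a deletion, another enters. If it enters the top $k_{m-1}$, another leaves. Therefore (2.8) implies
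$$S_m\setminus S_m^{(-i)}\subset\partial S_m,\qquad S_m^{(-i)}\setminus S_m\subset\partial S_m^{(-i)} .$$

Pass from $\hat{\boldsymbol\beta}(S_m)$ to $\hat{\boldsymbol\beta}^{(-i)}(S_m)$, then to $\hat{\boldsymbol\beta}^{(-i)}(S_m\cap S_m^{(-i)})$, and then to $\hat{\boldsymbol\beta}^{(-i)}(S_m^{(-i)})$. The length $s$ of the first move is bounded by (2.7). By (2.5), the second move has length at most $C(s+\sqrt\omega\,\|\hat{\boldsymbol\beta}_m\|)$, and the third at most $C\sqrt{\omega^{(-i)}}\,\|\hat{\boldsymbol\beta}_m^{(-i)}\|$. Also, (2.4) gives $na^2\|\hat{\boldsymbol\beta}_m\|^2\ge cp_m$. Thus, on $\mathcal A$,
$$\frac{\|\hat{\boldsymbol\beta}_m^{(-i)}-\hat{\boldsymbol\beta}_m\|^2}{\|\hat{\boldsymbol\beta}_m\|^2}\le C\Big\{\frac{\nu_nr_i(S_m)^2}n+\omega+\omega^{(-i)}\Big\}.$$
Exchangeability gives $E\{r_i(S_m)^21_{\mathcal A}\}\le C_1$. It remains to show that
$$E[\omega\,1\{\text{the sample is regular}\}]\le C\delta\tau_nk_m/p_m,\tag{2.9}$$
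since the same argument applies to $\omega^{(-i)}$, and $\delta\tau_n\le C\epsilon_n$.

*Step 3.* Fix $j$ and rank the other $p-1$ predictors among themselves. Let $S^j$ consist of those in positions $k_{m-1}+1,\dots,k_m-1$. Let $I_j$ be the interval of values of $|T_j|$ that would place $j$ in $S_m$. Both are $\mathcal F_j$-measurable. When $j\in S_m$, we have $S_m=S^j\cup\{j\}$, and the endpoints of $I_j$ are $t_{(k_m+1)}$ and $t_{(k_{m-1})}$. In that case $|I_j|=H_m$.

Define $\phi_j$ by (2.3), with $V=\sum_{l\in S^j}T_l^2$ and $\mathbf r=\mathbf r(S^j)$. Use $\mathbf r=\mathbf 0$ if this residual vector is undefined or its squared norm exceeds $C_1n$. Then $\phi_j$ is admissible for $j$.

On a regular sample, $u=-\sqrt n\,\partial_jQ(\hat{\boldsymbol\beta}(S^j))$. For $j\in S_m$, relation (2.6) then gives $u^2\asymp na^2\hat\beta_j(S_m)^2$. Using (2.4) and $\sum_{l\in S_m}T_l^2\ge cp_m$, we obtain
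$$\frac{\hat\beta_j(S_m)^2}{\|\hat{\boldsymbol\beta}_m\|^2}\le C\phi_j\quad(j\in S_m),\qquad\sum_{j\in S_m}\phi_j\le C.\tag{2.10}$$

Let $J_j^-$ and $J_j^+$ be the parts of $I_j\cap[0,2\rho_0\sqrt n]$ within distance $\delta$ of the lower and upper endpoints of $I_j$. On a regular sample, $j\in\partial S_m$ implies $|T_j|\in J_j^-\cup J_j^+$. By (2.10) and Lemma 1, the left side of (2.9) is at most
$$C\sum_{j=1}^pE\big[\phi_j1\{|T_j|\in J_j^-\cup J_j^+\}\big]\le CE\Big[\min\Big\{1,\delta\tau_n+\frac\delta{H_m}\Big\}\sum_{j\in S_m}\phi_j\Big]+Cp^{-3}.$$
The last sum is at most $C$ on regular samples. Irregular samples contribute at most $Cpe^{-cn}$. Lemma 3 now gives (2.9). □

**Remark 2.** A weaker statement needs neither (C2) nor (C3). Take any data set with $Q$ finite and $\lambda>0$, and put $S(t)=\{j:|T_j|\ge t\}$. Define $S'(t)$ in the same way from any statistics within $\delta$ of the $T_j$. Both sets lie between $S(t+\delta)$ and $S(t-\delta)$.

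The function $q(t)=Q(\hat{\boldsymbol\beta}(S(t)))$ is nondecreasing. By strong convexity, both fits are within squared distance $2\{q(t+\delta)-q(t-\delta)\}/\lambda$ of $\hat{\boldsymbol\beta}(S(t-\delta))$. Integration gives
$$\int_0^\infty\|\hat{\boldsymbol\beta}(S(t))-\hat{\boldsymbol\beta}(S'(t))\|^2\,dt\le16\,\delta\,\{Q(\mathbf 0)-\min Q\}/\lambda .$$
This controls the effect of reselection on average over cutoffs. Theorem 1 controls it at each prescribed rank.

## 3. Model averaging with repeated screening

### 3.1. Step 1: The candidate fits

Compute $\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_M$ from the full sample. Let $W_0\subset\mathbb R^M$ be a nonrandom closed convex set containing the origin. Examples are the cube $[0,1]^M$ of Ando and Li, the cube $[-1,1]^M$ and the whole space. Put $W=\mathbb R\times W_0$.

For $\mathbf w=(w_0,\dots,w_M)^\top\in W$, the averaged natural parameter is
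$$w_0+\sum_{m=1}^Mw_m\mathbf x^\top\hat{\boldsymbol\beta}_m=\tilde{\mathbf x}^\top B\mathbf w .$$
The columns of $B$ are $(1,\mathbf 0^\top)^\top$ and $(0,\hat{\boldsymbol\beta}_m^\top)^\top$, $m\le M$. We give the average its own intercept $w_0$, because the other weights need not sum to one.

### 3.2. Step 2: The weights

For each $i$, delete observation $i$, rank the predictors again and refit. Let $\hat{\mathbf w}$ minimize over $W$ the convex function
$$CV(\mathbf w)=\frac1n\sum_{i=1}^n\ell\Big(y_i,\ w_0+\sum_{m=1}^Mw_m\mathbf x_i^\top\hat{\boldsymbol\beta}_m^{(-i)}\Big).\tag{3.1}$$
For comparison, let $\tilde{\mathbf w}$ minimize the same criterion with $\hat{\boldsymbol\beta}^{(-i)}(S_m)$ in place of $\hat{\boldsymbol\beta}_m^{(-i)}$. This second rule keeps the full-sample groups, as Ando and Li (2017) do.

## 4. Theoretical results for the averaged predictor

### 4.1. The loss

We measure the Kullback–Leibler loss at a new observation, given the data. It is multiplied by $n$ to match the scale of Ando and Li:
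$$L(\mathbf w)=n\{R(B\mathbf w)-R_*\},\qquad R_*=E\inf_\eta\{b(\eta)-E(y\mid\mathbf x)\eta\}.$$
We take $R_*$ to be finite, as it is for linear and logistic regression. It cancels from differences of losses. The oracle loss is the random variable $\zeta_n=\inf_{\mathbf w\in W}L(\mathbf w)$.

### 4.2. Asymptotic optimality

Put $\Gamma_n=\epsilon_n\sum_{m=1}^Mk_m/p_m$.

**Theorem 2.** *Assume* (C1)–(C5) *and $M^2\Gamma_n\to0$. With probability tending to one, $\hat{\mathbf w}$ exists and is unique. Moreover,*
$$L(\hat{\mathbf w})-\zeta_n=O_p(nM\Gamma_n),\qquad CV(\hat{\mathbf w})-R(B\hat{\mathbf w})=O_p(M\Gamma_n^{1/2}).\tag{4.1}$$
*In particular, if $\zeta_n/(nM\Gamma_n)\to\infty$ in probability, then*
$$\frac{L(\hat{\mathbf w})}{\inf_{\mathbf w\in W}L(\mathbf w)}\to1\quad\text{in probability}.$$

**Remark 3.** For bounded data, $nM\Gamma_n$ has order $M^3\sqrt{n\log p}$ when the groups have equal size. It has order $M^2\sqrt{n\log p}$ when their sizes double. For nonrandom groups and in-sample loss, condition (A3) of Ando and Li (2017) asks for an oracle risk of larger order than roughly $M^2\sqrt n$.

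The second part of (4.1) says that the minimized criterion consistently estimates the prediction risk of the predictor actually used.

We need the following variance bound, whose proof goes back to Rogers and Wagner (1978). Write $Z_i=(\mathbf x_i,y_i)$. Let $\mathcal D_{-i}$ and $\mathcal D_{-1,-2}$ be the sample without the indicated observations.

**Lemma 4.** *Let $G(\mathcal D;Z)$ be square integrable, vector or matrix valued, and symmetric in the observations of $\mathcal D$. Then*
$$E\Big\|\frac1n\sum_{i=1}^n\big[G(\mathcal D_{-i};Z_i)-E\{G(\mathcal D_{-i};Z_i)\mid\mathcal D_{-i}\}\big]\Big\|^2\le\frac{E\|G(\mathcal D_{-1};Z_1)\|^2}n+E\|G(\mathcal D_{-1};Z_1)-G(\mathcal D_{-1,-2};Z_1)\|^2 .$$

**Proof of Theorem 2.** We compare the gradients of the criterion and the risk at the oracle weights, and then show that the criterion is strongly convex nearby.

By (C1) and (C2), $\|\nabla R(\mathbf 0)\|\le C$ and $\nabla R$ is $C$-Lipschitz. Also, $R$ is $c$-strongly convex on the ball of radius $2K$. Indeed, for a unit vector $\mathbf v$ and a large constant $A$,
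$$\mathbf v^\top\nabla^2R(\boldsymbol\theta)\mathbf v\ge\min_{|u|\le A}b''(u)\,\big[E(\tilde{\mathbf x}^\top\mathbf v)^2-CP(|\tilde{\mathbf x}^\top\boldsymbol\theta|>A)^{1/2}\big]\ge c .$$

*Step 1: The oracle is stable.* Let $N=\operatorname{diag}(1,\|\hat{\boldsymbol\beta}_1\|,\dots,\|\hat{\boldsymbol\beta}_M\|)$ and $U=BN^{-1}$. The groups are disjoint, so $U$ has orthonormal columns. Let $\boldsymbol\theta^*=B\mathbf w^*$ minimize $R$ over $BW$. Since $\mathbf 0\in W$, (C4) gives $\|\boldsymbol\theta^*\|\le K$.

Let $B_i,N_i,U_i,\mathbf w_i^*,\boldsymbol\theta_i^*$ be the same objects for $\mathcal D_{-i}$. Define
$$\Delta_i=(B_i-B)N^{-1},\qquad P_i=N_iN^{-1},\qquad d_i^2=\sum_{m=1}^M\min\Big\{1,\frac{\|\hat{\boldsymbol\beta}_m^{(-i)}-\hat{\boldsymbol\beta}_m\|^2}{\|\hat{\boldsymbol\beta}_m\|^2}\Big\}.$$
Theorem 1 gives $Ed_i^2\le C\Gamma_n$, so $\bar d^{\,2}=n^{-1}\sum_id_i^2=O_p(\Gamma_n)$. For every sample,
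$$\|U_i-U\|\le2d_i,\qquad\|\boldsymbol\theta_i^*-\boldsymbol\theta^*\|\le Cd_i .\tag{4.2}$$

The first inequality is the usual bound for normalized vectors. The second is trivial if $d_i>1/2$. Otherwise $\|\Delta_i\|=d_i$, and we use the coordinates $\mathbf v=N\mathbf w$. The points $\mathbf v^*=N\mathbf w^*$ and $\mathbf v_i^*=N\mathbf w_i^*$ minimize, respectively,
$$f(\mathbf v)=R(U\mathbf v)\quad\text{and}\quad f_i(\mathbf v)=R((U+\Delta_i)\mathbf v)$$
over the convex set $NW$. Both points have norm at most $2K$. Strong convexity of $f$ and the two first-order conditions give
$$c\|\mathbf v_i^*-\mathbf v^*\|\le\|\nabla f(\mathbf v_i^*)-\nabla f_i(\mathbf v_i^*)\|\le Cd_i,$$
which proves (4.2).

*Step 2: Four leave-one-out averages.* Put
$$\mathbf z_i=U_i^\top\tilde{\mathbf x}_i,\qquad\eta_i^*=\tilde{\mathbf x}_i^\top\boldsymbol\theta_i^*,\qquad e_i^*=b'(\eta_i^*)-y_i,\qquad \chi_i=\chi\Big(\frac{\eta_i^*}A\Big)\chi\Big(\frac{\|\mathbf z_i\|}{A\sqrt M}\Big).$$
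We apply Lemma 4 to
$$G_1=\ell(y_i,\eta_i^*),\quad G_2=e_i^*\mathbf z_i,\quad G_3=\chi_i\mathbf z_i\mathbf z_i^\top,\quad G_4=(1+y_i^2+\|\mathbf z_i\|^2)\mathbf z_i\mathbf z_i^\top .$$

Condition on $\mathcal D_{-1}$, which is independent of $Z_1$. By (C2), for each fixed $q$, the $L^q$ norms of $\|\mathbf z_1\|$ and $\eta_1^*$ are at most $C\sqrt M$ and $C$. Now replace $\mathcal D_{-1}$ by $\mathcal D_{-1,-2}$. By (4.2), this changes $\mathbf z_1$ and $\eta_1^*$ by at most $Cd$ in $L^q$, where $d$ is the analogue of $d_2$ for the sample $\mathcal D_{-1}$. Theorem 1 gives $Ed^2\le C\Gamma_n$.

As a function of $(\mathbf z_1,\eta_1^*)$, $G_r$ has a Lipschitz constant between these two arguments whose $L^4$ norm is at most $CM^{(r-1)/2}$. Also, $E\|G_r\|^2\le CM^r$ and $M/n\le\Gamma_n$. So the bound in Lemma 4 is at most $CM^{r-1}\Gamma_n$ for $G_r$.

The conditional means of $G_1$ and $G_2$ are $R(\boldsymbol\theta_i^*)$ and $U_i^\top\nabla R(\boldsymbol\theta_i^*)$. By (4.2), they are within $Cd_i$ of $f(\mathbf v^*)$ and $\nabla f(\mathbf v^*)$. For large $A$, the conditional mean of $G_3$ has all eigenvalues at least $c$, by the Markov and Cauchy–Schwarz inequalities. That of $G_4$ has all eigenvalues at most $CM$. Since $M^2\Gamma_n\to0$, we obtain
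$$\frac1n\sum_i\ell(y_i,\eta_i^*)-f(\mathbf v^*)=O_p(\Gamma_n^{1/2}),\qquad\Big\|\frac1n\sum_ie_i^*\mathbf z_i-\nabla f(\mathbf v^*)\Big\|^2=O_p(M\Gamma_n),\tag{4.3}$$
$$\lambda_{\min}\Big(\frac1n\sum_i\chi_i\mathbf z_i\mathbf z_i^\top\Big)\ge c-o_p(1),\qquad\Lambda:=\lambda_{\max}\Big(\frac1n\sum_i(1+y_i^2+\|\mathbf z_i\|^2)\mathbf z_i\mathbf z_i^\top\Big)=O_p(M).\tag{4.4}$$

*Step 3: The gradient.* In the coordinates $\mathbf v$, the criterion (3.1) is
$$F(\mathbf v)=\frac1n\sum_i\ell(y_i,\mathbf z_i^\top P_i\mathbf v).$$
Work on the event (2.2). There the entries of the diagonal matrix $P_i$ are bounded, and $\|P_i-I\|\le\|\Delta_i\|\le Cd_i$.

Put $\eta_i=\mathbf z_i^\top P_i\mathbf v^*=\tilde{\mathbf x}_i^\top B_i\mathbf w^*$ and $e_i=b'(\eta_i)-y_i$. The vector
$$B_i\mathbf w^*-\boldsymbol\theta_i^*=\Delta_i\mathbf v^*+\boldsymbol\theta^*-\boldsymbol\theta_i^*$$
lies in the column space of $U_i$ and has norm at most $Cd_i$. Consequently,
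$$|\eta_i-\eta_i^*|\le Cd_i\|\mathbf z_i\|,\qquad|\eta_i|+|\eta_i^*|\le C\|\mathbf z_i\|,\qquad e_i^2\le C(1+y_i^2+\|\mathbf z_i\|^2).\tag{4.5}$$

Decompose the gradient as
$$\nabla F(\mathbf v^*)=\frac1n\sum_ie_i^*\mathbf z_i+\frac1n\sum_i(e_i-e_i^*)\mathbf z_i+\frac1n\sum_ie_i(P_i-I)\mathbf z_i .$$
Each of the last two terms has norm at most $C\bar d\sqrt\Lambda$. For the second term, take the inner product with a unit vector and apply (4.5) and the Cauchy–Schwarz inequality. For the third, apply that inequality to each coordinate and sum the squares. By (4.3) and (4.4),
$$\xi:=\|\nabla F(\mathbf v^*)-\nabla f(\mathbf v^*)\|=O_p\big(\sqrt{M\Gamma_n}\big)=o_p(M^{-1/2}).\tag{4.6}$$

*Step 4: The curvature.* Suppose $\|\mathbf v-\mathbf v^*\|\le M^{-1/2}$. If $\chi_i>0$ and $d_i\le M^{-1/2}$, then (4.5) gives $|\mathbf z_i^\top P_i\mathbf v|\le C$. Hence
$$\nabla^2F(\mathbf v)\succeq\frac cn\sum_i1\{d_i\le M^{-1/2}\}\,\chi_iP_i\mathbf z_i\mathbf z_i^\top P_i .$$
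The $i$th summand differs from $\chi_i\mathbf z_i\mathbf z_i^\top$ by at most $C(Md_i+M^2d_i^2)$ in norm. The average of these errors is $o_p(1)$. By (4.4), with probability tending to one, $F$ is $c$-strongly convex on this ball.

*Step 5: Conclusion.* Let $\mathbf v^*+\mathbf h\in NW$ with $\|\mathbf h\|\le M^{-1/2}$. Since $\nabla f(\mathbf v^*)^\top\mathbf h\ge0$,
$$F(\mathbf v^*+\mathbf h)-F(\mathbf v^*)\ge-\xi\|\mathbf h\|+c\|\mathbf h\|^2 .$$
By (4.6) and convexity, with probability tending to one, $F$ has a unique minimizer $\mathbf v^*+\hat{\mathbf h}$ over $NW$, and $\|\hat{\mathbf h}\|\le C\xi$. Convexity also gives $\nabla F(\mathbf v^*)^\top\hat{\mathbf h}\le0$. Therefore
$$f(\mathbf v^*+\hat{\mathbf h})-f(\mathbf v^*)\le\xi\|\hat{\mathbf h}\|+C\|\hat{\mathbf h}\|^2\le C\xi^2,$$
which is the first part of (4.1).

The same inequalities show that $|F(\mathbf v^*+\hat{\mathbf h})-F(\mathbf v^*)|\le C\xi^2$. Finally, by (4.5) and the Cauchy–Schwarz inequality,
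$$\Big|F(\mathbf v^*)-\frac1n\sum_i\ell(y_i,\eta_i^*)\Big|\le\frac Cn\sum_id_i\|\mathbf z_i\|(1+|y_i|+\|\mathbf z_i\|)=O_p(M\Gamma_n^{1/2}).$$
Together with (4.3), this proves the second part of (4.1). □

### 4.3. Sharpness of the threshold and the cost of screening once

Let $x_1,\dots,x_p$ be independent uniform signs, and let $y$ be binary with
$$P(y=1\mid\mathbf x)=\tfrac12+\gamma_n\prod_{j=1}^px_j,\qquad0\le\gamma_n\le\tfrac14 .\tag{4.7}$$
Use logistic working models with $\lambda=0$, $M=1$, $p_1=k$ and $W_0=[0,1]$. By Remark 1, (C1)–(C4) hold with an absolute constant $K$, and $\nu_n=1$.

**Theorem 3.** *In this example, suppose that $p\ge n$, $\log p=o(n)$, $k\ge K_0$, $p/k\to\infty$ and $k\log(ep/k)\le c_0n$.*

(a) *The oracle loss $\zeta_n$ is nonrandom and does not depend on $k$. The choice of $\gamma_n$ can give it any value in $[0,n/8]$.*

(b) *With probability tending to one, $L(\tilde{\mathbf w})-\zeta_n\ge ck\log(p/k)$.*

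(c) *If also $k=o(\sqrt{n/\log p})$, the bound in* (b) *holds for $\hat{\mathbf w}$ as well. Hence, for every positive sequence $\zeta_n=o(\sqrt{n\log p})$, there is a sequence $k$ for which $L(\hat{\mathbf w})/\zeta_n\to\infty$ in probability.*

For $p\ge n^2$ and $k$ a small multiple of $n/\log p$, part (b) gives an excess loss of order $n$. Screening only once can therefore fail even when the oracle loss has order $n$. This does not contradict Theorem 2 of Ando and Li (2017), which concerns fixed groups and a fixed design.

**Proof.** The response is independent of every proper subset of the predictors, and $Ey=1/2$. Write $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}_1$. Then
$$R(B\mathbf w)=\log2+E_{\mathbf x}\log\cosh\{(w_0+w_1\mathbf x^\top\hat{\boldsymbol\beta})/2\}.$$
The minimum is $\log2$. So $\zeta_n/n$ is the Kullback–Leibler divergence of Bernoulli$(\frac12+\gamma_n)$ from Bernoulli$(\frac12)$, which exceeds $1/8$ at $\gamma_n=1/4$. This proves (a).

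By symmetry and convexity, the expectation above is smallest at $w_0=0$. On a regular sample $\|\hat{\boldsymbol\beta}\|\le K$, so the Paley–Zygmund inequality gives
$$L(\mathbf w)-\zeta_n\ge cnw_1^2\|\hat{\boldsymbol\beta}\|^2 .\tag{4.8}$$

We next bound $\|\hat{\boldsymbol\beta}\|$ below. Put $a_i=(y_i-\bar y)/(\sqrt n\hat\sigma_y)$, so that $\sum_ia_i^2=1$. With probability tending to one, $\max_i|a_i|\le C/\sqrt n$. Since $\hat\sigma_j\le1$, we have $|T_j|\ge|\sum_ia_ix_{ij}|$. Given the responses, the first $p-1$ columns consist of independent uniform signs.

By Ledoux and Talagrand (1991, inequality (4.2)), there is an absolute constant $C_3$ such that, for such signs,
$$P\Big(\sum_ia_ix_{ij}>t\Big)\ge e^{-C_3t^2}\quad\text{if }t\ge C_3\text{ and }t\max_i|a_i|\le1/C_3 .$$
Take $t^2=\log(p/k)/(2C_3)$. The number of $j$ with $|T_j|>t$ then dominates a binomial variable with mean $(p-1)\sqrt{k/p}$, which has larger order than $k$. By (2.4), with probability tending to one,
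$$n\|\hat{\boldsymbol\beta}\|^2\ge ck\log(p/k).\tag{4.9}$$

Put $s_i=\mathbf x_i^\top\hat{\boldsymbol\beta}^{(-i)}(S_1)$ and $q(w)=\min_{w_0}n^{-1}\sum_i\ell(y_i,w_0+ws_i)$. On the event $\mathcal A$, (2.7) gives $|s_i-\mathbf x_i^\top\hat{\boldsymbol\beta}|\le Ck/n$. Strong convexity gives $-\nabla Q(\mathbf 0)^\top\hat{\boldsymbol\beta}\ge c\|\hat{\boldsymbol\beta}\|^2$. By (4.9), $k/n=o(\|\hat{\boldsymbol\beta}\|^2)$. Therefore
$$-q'(0)=\frac1n\sum_i(y_i-\bar y)s_i\ge c\|\hat{\boldsymbol\beta}\|^2,\qquad q''(w)\le\frac1n\sum_is_i^2\le C\|\hat{\boldsymbol\beta}\|^2 .$$
Every minimizer of $q$ on $[0,1]$ is thus at least $c$. Now (4.8) and (4.9) prove (b).

If $k=o(\sqrt{n/\log p})$, Lemma 3 shows that $t_{(k)}-t_{(k+1)}>\delta$ with probability tending to one. By (2.8), no deletion then changes $S_1$, and the two criteria coincide. This proves the first claim of (c).

For the second claim, take $k=\lceil u_n\sqrt{n/\log p}\,\rceil$. Let $u_n\to0$ so slowly that $k\to\infty$ and $u_n\sqrt{n\log p}/\zeta_n\to\infty$. The conditions of the theorem hold, and $\log(p/k)\ge\frac12\log p$. □

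**Remark 4.** Part (c) has a practical meaning. When few predictors are retained, repeating the screening usually changes nothing at all. For fixed weights, the criterion (3.1) is unbiased for the mean risk at sample size $n-1$. Yet its correction for selection comes entirely from rare samples with a near-tie at the cutoff.

## 5. Conclusion

Under (C1)–(C5), marginal screening followed by a likelihood fit is stable, with no separation between signal and noise. Leave-one-out weights with repeated screening then approach the full-sample oracle. For bounded data and a bounded number of equal groups, $\sqrt{n\log p}$ is the exact order of oracle loss above which asymptotic optimality is guaranteed.

Several questions remain open. We do not claim that the powers of $M$ are sharp, or that the extra factor $\log p$ for unbounded data is needed. Condition (C1) excludes Poisson regression, and (C2) excludes designs with strong common factors. For nonnormal families we ranked by the score test and did not treat the Wald or likelihood ratio rankings. Finally, our loss is out of sample, and the in-sample loss after screening would need a separate analysis.

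## Appendix

**Proof of Lemma 1.** *Reduction to a cube.* Given $\mathcal F_j$, the entries $x_{1j},\dots,x_{nj}$ are independent. Draw conditionally independent copies $\check x_{ij}$. By (C3),
$$E\{(y_i-Ey)^2(x_{ij}-\check x_{ij})^2\}\ge2/K.$$
For constants $c_1$ and $A$, consider the event
$$|y_i-Ey|\ge c_1,\qquad|x_{ij}-\check x_{ij}|\ge c_1,\qquad\max\{|y_i|,|x_{ij}|,|\check x_{ij}|\}\le A .\tag{A.1}$$
By (C2), its complement contributes at most $1/K$ to the expectation if $c_1$ is small and $A$ is large. So (A.1) has probability at least $c$.

Let $\mathcal E$ be the event that all of the following hold:

- at least $cn$ indices $i\le n/2$ satisfy (A.1);
- $|\bar y-Ey|\le c_1/2$;
- $n^{-1}\sum_i(y_i^2+x_{ij}^2+\check x_{ij}^2)\le C$;
- the sample variance of $\{x_{ij}:i>n/2\}$ is at least $c$.

Bernstein's inequality gives $P(\mathcal E^c)\le Ce^{-cn}$. Set $\psi_j=P(\mathcal E^c\mid\mathcal F_j)$.

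Call $i\le n/2$ *free* if it satisfies (A.1) and $|r_i|\le A'$. At most $C_1n/A'^2$ indices violate the last requirement. For a large constant $A'$, the number $n_0$ of free indices is therefore at least $cn$ on $\mathcal E$.

Condition on $\mathcal F_j$, on all unordered pairs $\{x_{ij},\check x_{ij}\}$, and on $x_{ij}$ for every index that is not free. This information determines $\mathcal E$, and we assume that $\mathcal E$ holds. The free entries are now independent and uniform on their pairs. Thus the column is uniform on the vertices of an $n_0$-dimensional box.

*Monotonicity.* Throughout the solid box, $\hat\sigma_j\asymp\hat\sigma_y\asymp1$ and $|\bar x_j|\le C$. Differentiation gives
$$\frac{\partial T_j}{\partial x_{ij}}=\frac1{\sqrt n\,\hat\sigma_j}\Big(\frac{y_i-\bar y}{\hat\sigma_y}-\hat\rho_j\,\frac{x_{ij}-\bar x_j}{\hat\sigma_j}\Big).$$
For free $i$, the first term in parentheses has absolute value between $c$ and $C$. The second is at most $C|\hat\rho_j|$ in absolute value. Choose $\rho_0$ so that it is at most half the first when $|\hat\rho_j|\le4\rho_0$.

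Call a step along an edge of the box *upward* if it increases $x_{ij}(y_i-\bar y)$. An upward step has three properties:

1. It changes $T_j$ by at most $C/\sqrt n$.
2. It increases $T_j$ by at least $c/\sqrt n$ if it starts where $|T_j|\le3\rho_0\sqrt n$.
3. It changes $\log\phi$ by at most $C/\sqrt n$.

The third holds because $u$ changes by at most $2AA'/\sqrt n$, and $s\mapsto\log(1+V+s^2)$ is 1-Lipschitz for every $V\ge0$.

*Chains.* Choose uniformly a path of $n_0$ upward steps from the bottom vertex to the top. Its $l$th vertex is uniform among the vertices at level $l$. So the mean of a function $g$ on the vertices equals the mean over paths of $\sum_l\pi_lg_l$. Here $\pi_l=\binom{n_0}l2^{-n_0}$, and $g_l$ is the value at the $l$th vertex.

Fix a path. Write $T(l)$ and $\phi(l)$ for the values along it, and put $f_l=\pi_l\phi(l)$. Call $l$ *central* if $|l-n_0/2|\le\tau\sqrt{n_0}/2$. By Hoeffding's inequality, the other levels contribute at most $2e^{-\tau^2/2}$ to $\sum_lf_l$.

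By properties 1 and 2, the path crosses $J$ at most once and spends at most $Ch\sqrt n$ levels in it. If any of these levels is central, let $l_0$ be the central one with the largest $f_l$.

At least half of $I$ lies on one side of $T(l_0)$. Follow the path from $l_0$ in that direction. By properties 1 and 2, at least $c\sqrt n\min\{|I|,1/\tau\}$ levels, counting $l_0$, satisfy both $T(l)\in I$ and $|l-l_0|\le\sqrt n/\tau$.

In this range, $|l-n_0/2|\le2\tau\sqrt n\le n_0/4$. Hence $|\log(\pi_{l+1}/\pi_l)|\le C\tau/\sqrt n$. With property 3, this gives $f_l\ge cf_{l_0}$ at all these levels. Therefore
$$\sum_{l:\,T(l)\in J}f_l\le Ch\Big(\tau+\frac1{|I|}\Big)\sum_{l:\,T(l)\in I}f_l+2e^{-\tau^2/2}.$$

The same argument applies to $-J\subset-I$. Add the two bounds, average over paths, and take the expectation given $\mathcal F_j$. The factor on the right can also be replaced by 1, since $J\subset I$. □

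**Proof of Lemma 2.** (a) Since $\log p=o(n)$, Bernstein's inequality and a union bound apply to all the first and second sample moments of the pairs $(x_j,y)$. With probability at least $1-Ce^{-cn}$, they are within any prescribed constant of their means. Also, $\operatorname{Var}(y)\ge c$, because (A.1) has probability at least $c$. This gives the first assertions.

By (C2), $\|\operatorname{Cov}(\mathbf x,y)\|\le C$. So at most $C/\rho_0^2$ population correlations exceed $\rho_0/2$ in absolute value. Taking $K_0$ larger than this number gives $t_{(k_1)}\le\rho_0\sqrt n$.

For the lower bound, apply Lemma 1 with $\phi=1$, $I=[0,\infty)$ and $J=[0,c_2]$. Take $\tau$ to be a large constant and then $c_2$ small. This gives
$$P(|T_j|\le c_2\mid\mathcal F_j)\le1/4+\psi_j.$$
Reveal the responses, and then the columns one at a time. By Markov's inequality, the successive conditional probabilities of $\{|T_j|\le c_2\}$ sum to at most $3p/8$, except with probability $Ce^{-cn}$. By Azuma's inequality, fewer than $p/2$ of these events occur, except with a further probability $e^{-cp}$. Hence $t_{(k_M)}\ge c_2$.

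(b) By (C4) at $\boldsymbol\theta=(\pm K,\mathbf 0^\top)^\top$, the function $b(\alpha)-\alpha\bar y$ has an interior minimum when $|\bar y-Ey|<1/K$. Then $\bar y\in b'(\mathbb R)$, and the intercept equation has a unique solution for every $\boldsymbol\beta$.

For a fixed unit vector $\mathbf v$, (C2) gives
$$P\Big\{n^{-1}\sum_i(\mathbf v^\top\mathbf x_i)^2>Kt\Big\}\le2^ne^{-nt}.$$
The unit spheres of all coordinate subspaces of dimension $\bar p$ have $1/2$-nets with at most $\exp(CnD_n)$ points in total. So, except with probability $e^{-n}$, all the eigenvalues in (b) are at most $C(1+D_n)\le Ca$.

Let $\hat R$ be the empirical version of $R$. The Hessian of $Q$ is $\lambda I$ plus a Schur complement of the Hessian of $\hat R$. This gives the Lipschitz bound. It also settles case (i), in which $\lambda\ge ca$.

In case (ii), consider vectors $\boldsymbol\theta$ supported on the intercept and a set $S$. On any ball of constant radius in such a subspace, $R$ and $\hat R$ are $C$-Lipschitz, by the bounds just proved. At a fixed point of the ball, $\ell(y,\tilde{\mathbf x}^\top\boldsymbol\theta)$ is subexponential. Apply Bernstein's inequality on nets of small constant mesh, which have at most $\exp(CnD_n)$ points in total. If $c_0$ is small, then with probability at least $1-Ce^{-cn}$,
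$$|\hat R(\boldsymbol\theta)-R(\boldsymbol\theta)|\le1/3\quad\text{for all such }\boldsymbol\theta\text{ with }\|\boldsymbol\theta\|\le K .$$

By (C4) and convexity, $\hat R(\boldsymbol\theta)\ge\hat R(\mathbf 0)+\|\boldsymbol\theta\|/(3K)$ for such vectors with $\|\boldsymbol\theta\|\ge K$. So minimizers exist and have norm at most $K$. The same inequality shows that the optimal intercept is bounded by a constant whenever $\|\boldsymbol\beta\|\le K$.

It remains to bound $\nabla^2\hat R$ below on a ball of constant radius. For a unit vector $\mathbf v$ in the same subspace,
$$\mathbf v^\top\nabla^2\hat R(\boldsymbol\theta)\mathbf v\ge\min_{|u|\le2A}b''(u)\cdot\frac1n\sum_i\chi(\tilde{\mathbf x}_i^\top\boldsymbol\theta/A)\min\{(\tilde{\mathbf x}_i^\top\mathbf v)^2,A^2\}.$$
For a large constant $A$, the summands are bounded and have mean at least $c$, by (C2). Their average is $C$-Lipschitz in $(\boldsymbol\theta,\mathbf v)$. The same net argument bounds it below uniformly, after decreasing $c_0$ if necessary. The lower bound passes to the Schur complement, so $Q$ is $(c+\lambda)$-strongly convex on the ball of radius $K$. □

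**Proof of Lemma 3.** Write $k=k_m$. Let $X(h)$ count the predictors in the top $k$ with
$$|T_j|\le\min\{t_{(k+1)}+h,\ 2\rho_0\sqrt n\}.$$
On a regular sample, the second entry of the minimum has no effect.

Predictor $j$ is in the top $k$ exactly when it outranks the $k$th of the other predictors. In that case, the absolute statistic of that predictor is $t_{(k+1)}$. Apply Lemma 1 with $\phi=1$ and the corresponding half-line $I$, and sum over $j$. This gives
$$EX(h)\le Ch\tau_nk+Cp^{-3}.$$
On a regular sample, $t_{(k)}-t_{(k+1)}\le h$ implies $X(h)\ge1$. The first assertion follows.

The second assertion is trivial for $m=1$, so let $m\ge2$. Two predictors $j\ne l$ are both in the top $k$ exactly when each outranks the $(k-1)$th of the remaining $p-2$. Its absolute statistic is then $t_{(k+1)}$. The two half-lines so defined depend on neither column $j$ nor column $l$. Apply Lemma 1 to column $j$ and then to column $l$, and sum over pairs:
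$$E[X(h)\{X(h)-1\}]\le(Ch\tau_nk)^2+Cp^{-2}.$$

On a regular sample, $H_m\le h$ implies $X(h)\ge p_m+1$. Put $\kappa=\tau_nk_m/p_m\ge1$. We obtain $P(H_m\le s)\le C\kappa^2s^2$ for $n^{-1/2}\le s\le1$. If $h\kappa\ge1$, there is nothing to prove. Otherwise,
$$E\min\{1,h/H_m\}=\int_h^\infty\frac h{s^2}P(H_m<s)\,ds\le\int_h^{1/\kappa}Ch\kappa^2\,ds+h\kappa\le Ch\kappa .\qquad\square$$

**Proof of Lemma 4.** Let $Y_i$ be the $i$th centered summand. Let $Y_1^\circ$ and $Y_2^\circ$ be $Y_1$ and $Y_2$ computed with the training sample $\mathcal D_{-1,-2}$. Integrating first over $Z_2$ or over $Z_1$ shows that
$$E\langle Y_1^\circ,Y_2\rangle=E\langle Y_1,Y_2^\circ\rangle=E\langle Y_1^\circ,Y_2^\circ\rangle=0 .$$
Hence
$$E\langle Y_1,Y_2\rangle=E\langle Y_1-Y_1^\circ,Y_2-Y_2^\circ\rangle\le E\|Y_1-Y_1^\circ\|^2.$$
Expand the square and use exchangeability. Conditional centering does not increase a second moment, and the lemma follows. □

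## References

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* **143** 219–238.

Ambroise, C. and McLachlan, G. J. (2002). Selection bias in gene extraction on the basis of microarray gene-expression data. *Proc. Natl. Acad. Sci. USA* **99** 6562–6566.

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *J. Amer. Statist. Assoc.* **109** 254–265.

Ando, T. and Li, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. *Ann. Statist.* **45** 2654–2679.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24** 2350–2383.

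Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70** 849–911.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75** 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* **167** 38–46.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

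Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* **1** 299.

Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

Rahnama Rad, K., Zhou, W. and Maleki, A. (2020). Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. In *Proceedings of AISTATS 2020*.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* **6** 506–514.

van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. *Stat. Appl. Genet. Mol. Biol.* **6** Article 25.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *J. Amer. Statist. Assoc.* **111** 1775–1790.
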